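# Which RKHS norms do random functions over-estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization needs an upper bound on the norm of the reward function in a reproducing kernel Hilbert space (RKHS). Tokmak et al. (2025) compute one from random kernel expansions that fit the data, and justify it by treating the reward as one more random draw. We ask for which *fixed* rewards this bound is correct, wherever the samples fall. For Matérn kernels of any smoothness $\nu$ in any dimension $d$, the answer is a Hölder–Zygmund ball of order $2\nu+d/2$. Up to constants, its radius is the amplitude of the random functions, and the worst under-estimation of any other reward is determined by its distance to the ball. This gives a frequentist safety guarantee under noisy, adaptive sampling. We also show that localization conflicts with validity: for $\nu>1/2$ and noise-free data, the localized estimator under-estimates every nonzero analytic reward on all but a discrete set of cube widths. Restricting global random functions to the cube repairs this.

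## 1 INTRODUCTION

A learning algorithm that runs on hardware must decide whether an experiment is safe before conducting it. SafeOpt (Sui et al., 2015) decides using confidence intervals whose width depends on a bound on the RKHS norm of the reward. Such a bound is rarely known (Fiedler et al., 2024).

Tokmak et al. (2025) estimate it from data. They generate random RKHS functions that agree with the measurements and return an upper quantile of their norms. To explore faster, they repeat this on small cubes. Their analysis assumes that, given the data, the norm of the reward is distributed like the norms of the random functions. The reward of a given robot, however, is one fixed function, and the assumption does not tell us which property that function must have.

**Contribution.** We identify this property. We first prove a two-sided comparison between the norm that the data leave unexplained and the integrated posterior variance, valid for arbitrary sample locations. From it, we characterize the rewards whose norm is over-estimated, quantify the error for all others, and prove safety without a prior. Finally, we show that the localized estimator fails at every cube width where shrinking the cube lowers the norm to first order, and we give a valid replacement.

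## 2 PROBLEM SETTING AND PRELIMINARIES

**Problem setting.** Let $\mathcal A=[0,1]^d$, and let $k$ be a Matérn kernel of smoothness $\nu>0$. Its Fourier transform is proportional to $(\theta^2+|\omega|^2)^{-s}$, where $\theta>0$ and $s=\nu+d/2$. Its RKHS $H_k$ on $\mathcal A$ is the Sobolev space $H^s(\mathcal A)$, with an equivalent norm $\|\cdot\|_k$. We write $k_x=k(\cdot,x)$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$ and $d$.

The reward $f\in H_k$ is fixed. We observe $y_t=f(a_t)+\epsilon_t$, where $a_t$ may depend on the past and $\epsilon_t$ is conditionally $\sigma$-sub-Gaussian. We call $a_{1:t}$ the *design*. With kernel matrix $K_t$, covariance vector $\mathbf k_t(a)$ and regularization $\lambda>0$, let

$$\mu_t(a)=\mathbf k_t(a)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad \sigma_t^2(a)=k(a,a)-\mathbf k_t(a)^\top(K_t+\lambda I)^{-1}\mathbf k_t(a).$$

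The integrated variance and the usual noise term, for $\delta\in(0,1)$, are

$$V_t=\int_{\mathcal A}\sigma_t^2(a)\,da,\qquad \eta_t^2=\frac{\sigma^2}{\lambda}\Big(\log\det(I+K_t/\lambda)+2\log\tfrac1\delta\Big).$$

In the *noise-free case*, we set $\sigma=\lambda=\delta=\eta_t=0$ and drop repeated points.

**Random RKHS functions.** Let $g=\sum_{l=1}^N\alpha_lk_{x_l}$, with centers uniform on $\mathcal A$ and coefficients uniform on $[-\bar\alpha,\bar\alpha]$, all independent. Adding kernels at the design points to fit the data gives

$$\rho=g+\mathbf k_t(\cdot)^\top(K_t+\lambda I)^{-1}\big(y_{1:t}-g(a_{1:t})\big).$$

Without noise, this is the random function of Tokmak et al. (2025), with $N=\hat N-t$ in their notation. With noise, we take their approximate interpolation to be this regularized fit. We call

$$\tau=\bar\alpha\sqrt{N/3}$$

the *amplitude*. At each iteration, the estimator draws $m$ fresh copies of $\rho$, discards the $r<m$ largest norms, and returns the largest remaining norm $B_t$. The original experiments have $m=1000$ and $r<100$. We omit the neural-network floor of the original algorithm, which can only raise $B_t$ and plays no part in its guarantees.

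**Hölder balls.** Let $\bar f$ be the extension of $f$ to $\mathbb R^d$ with the smallest RKHS norm. Let $\mathcal C^\beta=B^\beta_{\infty,\infty}(\mathbb R^d)$ be the Hölder–Zygmund space, which is the usual Hölder space for non-integer $\beta$. Define

$$\mathcal B_R=\{f\in H_k:\ \|\bar f\|_{\mathcal C^{2\nu+d/2}}\le R\}.$$

This set is closed in $H_k$, because the Hölder–Zygmund norm is lower semicontinuous under uniform convergence. Distances to it are measured in $\|\cdot\|_k$.

## 3 RKHS NORM OVER-ESTIMATION FOR A FIXED REWARD

We first study the margin that the random functions add (Section 3.1). We then analyze the estimator (Section 3.2) and its localized version (Section 3.3).

### 3.1 The margin

Define $A_te=e-\mathbf k_t(\cdot)^\top(K_t+\lambda I)^{-1}e(a_{1:t})$ and $D_t(f)^2=\langle f,A_tf\rangle_k$. Then $\rho=\mu_t+A_tg$ and $\sigma_t(x)=D_t(k_x)$. In the noise-free case, $A_t$ is the orthogonal projection onto the functions vanishing on the design. Hence

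$$\|f\|_k^2=\|\mu_t\|_k^2+D_t(f)^2,\qquad \|\rho\|_k^2=\|\mu_t\|_k^2+\|A_tg\|_k^2,\qquad \mathbb E\|A_tg\|_k^2=\tau^2V_t. \tag{1}$$

The estimator thus replaces the unknown $D_t(f)^2$ by a margin of order $\tau^2V_t$. The next theorem says when this suffices.

**Theorem 1 (Unexplained norm and integrated variance).**

*(a) For every design and every $\lambda\ge0$,*
$$\sup_{f\in\mathcal B_1}D_t(f)^2\asymp V_t .$$

*(b) Let $\lambda=0$. For every $R>0$ and $f\in H_k\setminus\mathcal B_R$, there is a finite design with*
$$D_t(f)^2\gtrsim R^2V_t+\operatorname{dist}(f,\mathcal B_R)^2 .$$

*Proof (Idea).* The Hölder norm is equivalent to $\sup_i|\langle f,\psi_i\rangle_k|$ for an $L^2$-orthonormal wavelet basis $(\psi_i)$. For (a), we split the wavelets at the local resolution of the design. For (b), we sample densely while avoiding the supports of many wavelets with large coefficients. The full proof is in Appendix B.1.

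### 3.2 Theoretical analysis

The following theorem is our main result.

**Theorem 2 (The over-estimated rewards).** *There are constants $c,C$ such that the following hold for every $f\in H_k$.*

*(a) Let $r\le m/5$ and $N\ge CT^{\nu/s}$. For any sampling rule, with probability at least $1-\delta-Te^{-2m/25}$, jointly for all $1\le t\le T$,*
$$\|f\|_k^2-B_t^2\le 6\operatorname{dist}(f,\mathcal B_{c\tau})^2+\eta_t^2 .$$

*(b) In the noise-free case, let $R>0$ and $f\notin\mathcal B_R$. There is a finite design, depending only on $f$ and $R$, on which, for all $N,\bar\alpha,m,r$,*
$$\|f\|_k^2-B_t^2\ge c\operatorname{dist}(f,\mathcal B_R)^2>0$$
*with probability at least $1-C\frac{m}{r+1}(\tau/R)^2$.*

*Proof (Idea).* We show that $\|A_tg\|_k^2$ is usually comparable to $\tau^2V_t$ and apply Theorem 1. The full proof is in Appendix B.2.

Thus, without noise and for a fixed fraction of discarded norms, over-estimation on all designs holds on $\mathcal B_{c\tau}$ and fails outside a constant multiple of this ball. The estimator trades an a priori bound on the RKHS norm for a bound on a stronger norm. In return, it gets a margin that shrinks with the data. Since $\nu/s<1$, the required number of centers is sublinear in $T$.

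**Corollary 1 (Safety).** *In the setting of Theorem 2(a), let $f\in\mathcal B_{c\tau}$ and $\hat B_t=\min_{t'\le t}(B_{t'}^2+\eta_{t'}^2)^{1/2}$. Run Algorithm 1 of Tokmak et al. (2025) from a safe initial set, with norm bound $\hat B_t$ and intervals $\mu_t\pm(\hat B_t+\eta_t)\sigma_t$. With probability at least $1-\delta-Te^{-2m/25}$, the first $T$ experiments are safe.*

*Proof (Idea).* Theorem 2(a) gives $\hat B_t\ge\|f\|_k$ for all $t\le T$. The full proof is in Appendix B.2.

### 3.3 Locality

For a closed cube $Q\subset\mathcal A$, let $\|f\|_Q$ be the RKHS norm of $f|_Q$. The *localized estimator* is the construction of Section 2 with $Q$ in place of $\mathcal A$.

Fix an interior point $a$. Let $Q_w$ be the cube of width $w$ centered at $a$, and let $(0,w_0)$ be the range of widths for which $Q_w\subset\operatorname{int}\mathcal A$. The function $\Gamma(w)=\|f\|_{Q_w}^2$ is nondecreasing, and its increments measure what localization gains.

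**Theorem 3 (Failure on local cubes).** *Let $\nu>1/2$, and consider the noise-free case.*

*(a) Suppose $\Gamma'(w)>0$. Sample $f$ at the midpoints of the $j^d$ congruent subcubes of $Q_w$. For fixed $m$ and bounded $\tau$, the localized estimator satisfies*
$$\mathbb P\big[B_t\ge\|f\|_{Q_w}\big]=O(j^{1-2\nu})\qquad(j\to\infty).$$

*(b) For every $f\in H_k$, the function $\Gamma$ is locally absolutely continuous on $(0,w_0)$.*

*(c) If $f\ne0$ is real-analytic on $\operatorname{int}\mathcal A$, then $\Gamma'>0$ outside a discrete subset of $(0,w_0)$.*

*Proof (Idea).* The grid lies in $Q_{w-w/j}$, so it misses at least order $1/j$ of the squared norm. The margin is only of order $j^{-2\nu}$. The full proof is in Appendix B.3.

By (a) and (b), the entire gain $\Gamma(w_2)-\Gamma(w_1)=\int_{w_1}^{w_2}\Gamma'$ accrues at widths where no fixed amplitude makes the estimator valid. The remedy is to let the random centers fall outside the cube.

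**Theorem 4 (Restricted random functions).** *Let $Q\subset\operatorname{int}\mathcal A$ be a closed cube, and take noise-free samples in $Q$. Draw the centers from all of $\mathcal A$, and compute $B_t$ from the norms $\|\rho\|_Q$. There are $c,C$, depending also on $Q$, such that if*
$$\|f\|_{H^{2s}(Q)}\le c\tau,\qquad r\le m/5,\qquad N\ge CT^{\nu/s},$$
*then, for any sampling rule, $B_t\ge\|f\|_Q$ for all $1\le t\le T$ with probability at least $1-Te^{-2m/25}$. Moreover, for fixed $m$ and $\tau$, $B_t\to\|f\|_Q$ in probability along every fixed dense sequence in $Q$.*

*Proof (Idea).* Every function in $H^{2s}(Q)$ is the restriction of a kernel integral over $\mathcal A$ with a square-integrable weight. No boundary condition is needed. The full proof is in Appendix B.4.

## 4 RELATED WORK

Random RKHS functions were used for norm estimation by Tokmak et al. (2024, 2025). Tokmak et al. (2026) note that these guarantees are marginal over the unknown function, and their own uncertainty tubes also model it as random. Theorem 2 concerns a fixed function and includes a converse. It is similar in spirit to results on the frequentist coverage of credible sets (Knapik et al., 2011).

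The closest frequentist work is by Wenzel et al. (2026), who extrapolate the norms of interpolants on quasi-uniform, noise-free designs. Their method needs no prescribed radius. However, its theory is asymptotic, and they leave noisy and restricted evaluations to future work. Theorem 2(a) is a finite-sample result that allows both.

Theorem 1 is a superconvergence result. The doubling argument of Schaback (1999) gives $D_t(f)^2\le V_t\sum_i\langle f,\psi_i\rangle_k^2$. We replace the sum by a supremum and prove that the resulting condition is necessary. The recent direct and inverse theorems for Sobolev kernels (Karvonen et al., 2025; Wenzel, 2026) relate rates in the fill distance to power spaces. Our bound adapts to each design and is sharp on each. The partition in its proof follows the idea of Krieg and Sonnleitner (2020), who use cubes adapted to the local sampling density to characterize $L^q$ errors on arbitrary point sets.

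That superconvergence involves hidden boundary conditions is known (Schaback, 2018). Keeping the samples half a cell from the boundary is a device used by Johnson (1998) for surface splines. Theorem 3 identifies the derivative of the local norm as an obstruction and shows that nonzero analytic rewards cannot avoid it.

## 5 EXAMPLES

**The Matérn-3/2 kernel.** Take $d=1$ and $k(x,y)=(1+\theta|x-y|)e^{-\theta|x-y|}$, as in the original synthetic experiments. On each side of $[0,1]$, the extension $\bar f$ has the form $(c_0+c_1x)e^{-\theta|x|}$. Hence $f$ lies in some $\mathcal B_R$ exactly when:

- $f'''$ is $\tfrac12$-Hölder on $[0,1]$;
- $(\partial+\theta)^2f$ and its derivative vanish at $1$;
- $(\partial-\theta)^2f$ and its derivative vanish at $0$.

**A constant reward.** For this kernel, the squared norm on $\mathbb R$ is $(4\theta^3)^{-1}\int(F''^2+2\theta^2F'^2+\theta^4F^2)$. The minimal extension of $f\equiv1$ from an interval attaches half of the kernel at each end, so $\Gamma(w)=1+\theta w/4$. By Theorem 3, the localized estimator eventually under-estimates even this reward, at every width.

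**Finite kernel expansions.** Let $f=\sum_l\alpha_lk_{x_l}$ be a finite sum with distinct centers and $\alpha_1\neq0$. A narrow bump $e$ of height one and width $h$ at $x_1$ has $\langle f,e\rangle_k=\alpha_1$ and $B^{d/2}_{1,1}$-norm $O(h^{d/2})$. By Lemma 1 and (2) below, $f$ lies in no $\mathcal B_R$. So the estimator's own random functions are under-estimated on some designs.

The error is small, though. At each scale $h$, boundedly many coefficients $\langle f,\psi_i\rangle_k$ are nonzero, and they are $O(h^{-d/2})$. Deleting the large ones and using (3) gives $\operatorname{dist}(f,\mathcal B_{c\tau})^2=O(\tau^{-4\nu/d})$, with a constant depending on $f$.

## 6 LIMITATIONS

Our constants are not explicit, so the theorems give the scaling of the amplitude but not a numerical value. The failure results concern noise-free data on specified designs, which the acquisition rule need not produce. They show that the norm bound fails, but not that an unsafe experiment follows. Under noise, our guarantee adds $\eta_t^2$ to the squared estimate. Theorem 4 gives only a sufficient condition, and the restricted norms it uses must in general be computed numerically.

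## 7 CONCLUSIONS

For Matérn kernels, random RKHS functions certify the norm of a fixed reward exactly when, up to constants, the reward lies in a Hölder–Zygmund ball of order $2\nu+d/2$ and radius $\tau$. This deterministic condition can replace the distributional assumption in the safety proof. Local norms are better estimated by restricting global random functions than by drawing local ones. Explicit constants and a converse under noise remain open.

# Appendix

## A AUXILIARY RESULTS

### A.1 Wavelets and the Hölder norm

Write $(\cdot,\cdot)$ for the inner product of $L^2(\mathcal A)$. Diameters and distances in $\mathbb R^d$ refer to the maximum norm.

Fix a boundary-adapted orthonormal wavelet basis $(\psi_i)$ of $L^2(\mathcal A)$ with regularity greater than $s$ (Cohen et al., 1993; Cohen, 2003, Chapter 3). Each $\psi_i$ has a dyadic scale $h_i\le h_0$, satisfies $|\psi_i|\lesssim h_i^{-d/2}$, and has support of diameter less than $bh_i/9$. Here $b$ is a power of two that does not depend on the coarsest scale $h_0$, and we fix $h_0\le1/b$. A cube of side $h'\ge h$ meets $\lesssim(h'/h)^d$ supports of scale $h$. Moreover,

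$$\|e\|_k^2\asymp\sum_ih_i^{-2s}(e,\psi_i)^2,\qquad \|e\|_{B^{d/2}_{1,1}(\mathcal A)}\asymp\sum_i|(e,\psi_i)|. \tag{2}$$

In particular, $(h_i^s\psi_i)$ is a Riesz basis of $H_k$. With $u_i=\langle f,\psi_i\rangle_k$, it follows that

$$\langle f,e\rangle_k=\sum_iu_i\,(e,\psi_i),\qquad \|f\|_k^2\asymp\sum_ih_i^{2s}u_i^2. \tag{3}$$

Every sequence for which the last sum is finite comes from some $f\in H_k$. This includes all bounded sequences, since $2s>d$.

Let $L$ be the multiple of $(\theta^2-\Delta)^s$ for which $Lk_x$ is the Dirac mass at $x$.

**Lemma 1.** *For $f\in H_k$, we have $\|\bar f\|_{\mathcal C^{2\nu+d/2}}\asymp\sup_i|u_i|$.*

*Proof.* The operator $L$ maps $\mathcal C^{2\nu+d/2}$ isomorphically onto $B^{-d/2}_{\infty,\infty}$, which is the dual of $B^{d/2}_{1,1}(\mathbb R^d)$ (Triebel, 1983, Theorems 2.3.8 and 2.11.2). Since $\bar f$ is the minimal extension, $(L\bar f)(\varphi)=\langle f,\varphi|_{\mathcal A}\rangle_k$ for all $\varphi\in H^s(\mathbb R^d)$.

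By (2) and (3), $|(L\bar f)(\varphi)|\lesssim\sup_i|u_i|\,\|\varphi\|_{B^{d/2}_{1,1}}$ for Schwartz functions $\varphi$. This proves one inequality.

For the other, let $\mathcal E$ be an extension operator from $\mathcal A$ that is bounded on both $H^s$ and $B^{d/2}_{1,1}$ (Rychkov, 1999). Schwartz functions are dense in the intersection of these spaces. Hence
$$|u_i|=|(L\bar f)(\mathcal E\psi_i)|\lesssim\|L\bar f\|_{B^{-d/2}_{\infty,\infty}}\|\psi_i\|_{B^{d/2}_{1,1}(\mathcal A)},$$
and the last factor is bounded by (2). ∎

### A.2 A partition adapted to the design

For $\lambda>0$, we have $A_t=(I+G_t)^{-1}$, where $G_te=\lambda^{-1}\sum_le(a_l)k_{a_l}$. Therefore

$$D_t(f)=\sup\{\langle f,e\rangle_k:\|e\|_t\le1\},\qquad \|e\|_t^2=\|e\|_k^2+\lambda^{-1}\sum_{l\le t}e(a_l)^2. \tag{4}$$

This also holds for $\lambda=0$ if we restrict to functions $e$ vanishing on the design and omit the sum. We use this convention below.

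Let $I$ be a box with side lengths in $[h/3,h]$. For $e\in H^s(I)$, there is a polynomial $p$ of degree less than $s$ with

$$\sup_I|e-p|\lesssim h^\nu|e|_{H^s(I)}. \tag{5}$$

This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding and scaling. The squared Sobolev–Slobodeckij seminorms $|e|_{H^s(I)}^2$ of disjoint boxes sum to $\lesssim\|e\|_k^2$.

Polynomials of degree less than $s$ satisfy $\sup_I|\nabla p|\lesssim h^{-1}\sup_I|p|$. So we can fix a power of two $n_0$ with the following property. If a set $Y\subset I$ meets each of the $n_0^d$ congruent subcubes of a cube $I$ of side $h$, then $\sup_I|p|\le2\sup_Y|p|$. With (5), this gives

$$\sup_I|e|\lesssim h^\nu|e|_{H^s(I)}+\sup_Y|e|. \tag{6}$$

**Lemma 2.** *For every design and $\lambda\ge0$, there is a finite partition $\mathcal P$ of $\mathcal A$ into dyadic cubes $I$ of sides $h_I$ such that*

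$$\sum_{I\in\mathcal P}h_I^{-2\nu}\sup_Ie^2\lesssim\|e\|_t^2\quad\text{for all }e,\qquad\quad \sum_{I\in\mathcal P}h_I^{2s}\asymp V_t. \tag{7}$$

*Moreover, $\int_{\mathcal A}\|A_tk_x\|_k^2\,dx\asymp V_t\gtrsim t^{-2\nu/d}$.*

*Proof.* Assign faces so that the dyadic cubes of each level partition $\mathcal A$ and the levels are nested.

**Light cubes.** Call a dyadic cube $E$ of side $h$ *light* if it contains at most $\lambda h^{-2\nu}$ design points, counted with multiplicity. Take a scaled bump $0\le e\le1$ that is supported inside a light cube $E$ and equals one on its middle half. Then $\|e\|_t^2\lesssim h^{-2\nu}$. Applying (4) to $k_x$ gives

$$\int_E\sigma_t^2\gtrsim h^{2s}\quad\text{for every light }E. \tag{8}$$

At the level with $2t\le h^{-d}<2^{d+1}t$, at least half of the cubes are empty. Hence $V_t\gtrsim h^{2\nu}\gtrsim t^{-2\nu/d}$.

**The partition.** Call $I$ *terminal* if one of its dyadic subcubes of side $h_I/(2n_0)$ is light. All sufficiently small cubes are terminal, because they contain at most one distinct design point. Let $\mathcal P$ consist of the maximal terminal cubes. By (8), $\sum_Ih_I^{2s}\lesssim V_t$.

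If $\mathcal P=\{\mathcal A\}$, the first bound in (7) is the Sobolev embedding. Otherwise, the parent of each $I\in\mathcal P$ is not terminal, so no dyadic subcube of $I$ of side $h_I/n_0$ is light. Each such subcube therefore contains a design point $z$ with
$$e(z)^2\le h_I^{2\nu}\lambda^{-1}\sum_{a_l\in I}e(a_l)^2.$$
Inserting these points in (6) and summing over $I$ proves the first bound in (7). That bound and (4) give $\sigma_t^2\lesssim h_I^{2\nu}$ on $I$, so $V_t\lesssim\sum_Ih_I^{2s}$.

**The last equivalence.** Put $M=\int\|A_tk_x\|_k^2\,dx$. Since $A_t$ is a positive contraction, $M\le V_t$, with equality if $\lambda=0$. Let $\lambda>0$. For $q>1$ and $z\ge0$,
$$\frac1{1+qz}-\frac1{q(1+z)}=\frac{q-1}{q(1+qz)(1+z)}\le\frac1{(1+z)^2}.$$
Applying this to $G_t$ gives $M\ge V_t'-V_t/q$, where $V_t'$ is the integrated variance for regularization $\lambda/q$.

Choose $q=n^{2s}/2$, with $n\ge2$ a power of two. Split a light cube of side $h$ into $n^d$ congruent cubes. At least half of them contain at most
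$$2n^{-d}\lambda h^{-2\nu}=(\lambda/q)(h/n)^{-2\nu}$$
points, so they are light for $\lambda/q$. We do this for one light cube of side $h_I/(2n_0)$ in each $I\in\mathcal P$. By (8) and (7),
$$V_t'\gtrsim\sum_In^d(h_I/n)^{2s}\gtrsim n^dV_t/q,$$
with constants independent of $n$. A sufficiently large fixed $n$ gives $V_t'\ge2V_t/q$, and thus $M\ge V_t/q$. ∎

### A.3 The size of a random function

**Lemma 3.** *Let $A$ be a self-adjoint contraction on $H_k$ with $M=\int_{\mathcal A}\|Ak_x\|_k^2\,dx>0$. Then $\mathbb E\|Ag\|_k^2=\tau^2M$. If $N\ge CM^{-d/(2s)}$, then $\mathbb P[\|Ag\|_k^2\ge c\tau^2M]\ge4/5$.*

*Proof.* The mean follows from independence, $\mathbb E\alpha_l=0$ and $\mathbb E\alpha_l^2=\bar\alpha^2/3$.

Put $v_x=Ak_x$. If $v_x\ne0$, let $e=Av_x/\|v_x\|_k$. Then $\|e\|_k\le1$ and $e(y)=\langle v_x,v_y\rangle_k/\|v_x\|_k$. Hence $e(x)=\|v_x\|_k$ and $\|e\|_{L^2}^2\le M$. The Gagliardo–Nirenberg inequality $\|e\|_\infty\lesssim\|e\|_{L^2}^{\nu/s}\|e\|_k^{d/(2s)}$ now gives $\|v_x\|_k^2\lesssim M^{\nu/s}$.

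Thus $S=\sum_l\|v_{x_l}\|_k^2$ has mean $NM$ and variance $\lesssim NM^{1+\nu/s}$. By Chebyshev's inequality and the condition on $N$, we have $S\ge NM/2$ with probability at least $9/10$.

Given such centers, $\|Ag\|_k^2$ is a nonnegative quadratic polynomial in the coefficients, with mean $\bar\alpha^2S/3\ge\tau^2M/2$. By Carbery and Wright (2001), a quadratic polynomial $p$ of a uniform point in a convex body satisfies $\mathbb P[|p|\le\varepsilon\,\mathbb E|p|]\le C_0\sqrt\varepsilon$, with $C_0$ absolute. Choose $\varepsilon$ so that this is at most $1/10$. ∎

## B PROOFS

### B.1 Proof of Theorem 1

**Upper bound in (a).** Take $\mathcal P$ from Lemma 2. Call an index $i$ *fine* if the support of $\psi_i$ meets some $I\in\mathcal P$ with $h_I\ge h_i$, and *coarse* otherwise. Since $2s>d$,
$$\sum_{i\text{ fine}}h_i^{2s}\lesssim\sum_I\sum_{j\ge0}2^{jd}(2^{-j}h_I)^{2s}\lesssim V_t.$$
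By Cauchy–Schwarz and (2), $\sum_{i\text{ fine}}|(e,\psi_i)|\lesssim V_t^{1/2}\|e\|_k$.

At a point of $I$, every nonzero coarse wavelet has $h_i>h_I$, and there are boundedly many per scale. Hence $\sum_{i\text{ coarse}}|\psi_i|\lesssim h_I^{-d/2}$ on $I$. Using $d/2=s-\nu$, Cauchy–Schwarz and (7), we get
$$\sum_{i\text{ coarse}}|(e,\psi_i)|\lesssim\sum_Ih_I^{s}\,h_I^{-\nu}\sup_I|e|\lesssim V_t^{1/2}\|e\|_t.$$
Now (3) and (4) give $D_t(f)\lesssim V_t^{1/2}\sup_i|u_i|$, and Lemma 1 completes the bound.

**Lower bound in (a).** Define a random $f\in H_k$ by letting the $u_i$ be independent uniform signs. By (3), $\mathbb E\langle f,e\rangle_k^2=\|e\|_{L^2}^2$. For an orthonormal basis $(e_n)$ of $H_k$,
$$\mathbb E\,D_t(f)^2=\sum_n\|A_t^{1/2}e_n\|_{L^2}^2=\int_{\mathcal A}\|A_t^{1/2}k_x\|_k^2\,dx=V_t.$$
So some choice of signs has $D_t(f)^2\ge V_t$. By Lemma 1, this $f$ lies in $\mathcal B_C$, and we rescale it.

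**Part (b).** Give a set of indices $\Lambda$ the mass $W(\Lambda)=\sum_{i\in\Lambda}h_i^{2s}u_i^2$. By Lemma 1, there is $c_0>0$ such that every function with $\sup_i|u_i|\le c_0R$ lies in $\mathcal B_R$. The set $\{i:|u_i|>c_0R\}$ is therefore nonempty. Setting its coefficients to zero moves $f$ into $\mathcal B_R$. By (3), it has a finite nonempty subset $\Lambda_0$ with
$$W(\Lambda_0)\gtrsim\operatorname{dist}(f,\mathcal B_R)^2.$$

*Step 1: enclose the supports in disjoint cubes.* We use the standard one-third trick. For $\zeta\in\{0,1\}^d$, the cubes
$$2^{-j}\big([0,1)^d+z+(-1)^j\zeta/3\big),\qquad j\ge0,\ z\in\mathbb Z^d,$$
form a nested grid. In each coordinate, the endpoints for the two shifts are at least $2^{-j}/3$ apart. So the support of $\psi_i$ lies in the interior of a cube $J_i$ of side $bh_i$ from one of these grids.

Choose $\Lambda_1\subset\Lambda_0$ with $W(\Lambda_1)\ge2^{-d}W(\Lambda_0)$ whose cubes belong to a single grid. Let $\mathcal J$ consist of the maximal cubes among them. These are disjoint. For each $J\in\mathcal J$, the set $J\cap\mathcal A$ is a box with sides in $[h_J/3,h_J]$. Each $J$ equals some $J_i$ with $|u_i|>c_0R$, so

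$$R^2\sum_{J\in\mathcal J}h_J^{2s}\lesssim W(\Lambda_1). \tag{9}$$

*Step 2: free a corner of each cube.* In $J\cap\mathcal A$, take two open cubes of side $h_J/9$ at opposite corners. They are at least $h_J/9$ apart, so no support from $\Lambda_1$ meets both. Let $O_J$ be the one met by less mass, and discard the indices whose support meets $O_J$. Doing this for every $J$ leaves a set $\Lambda$ with $W(\Lambda)\ge W(\Lambda_1)/2$.

The function $e=\sum_{i\in\Lambda}h_i^{2s}u_i\psi_i$ vanishes on
$$Z=\Big(\mathcal A\setminus\bigcup_JJ\Big)\cup\bigcup_JO_J.$$
By (2) and (3), $\langle f,e\rangle_k=W(\Lambda)$ and $\|e\|_k^2\asymp W(\Lambda)$. By (4), every design in $Z$ therefore satisfies

$$D_t(f)^2\gtrsim W(\Lambda_1)\gtrsim\operatorname{dist}(f,\mathcal B_R)^2. \tag{10}$$

*Step 3: sample $Z$ densely.* Along a dense sequence in $Z$, the projections $A_t$ converge strongly to the projection onto the functions vanishing on $Z$. Hence $\sigma_t(x)$ decreases to
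$$\sigma_Z(x)=\sup\{v(x):\|v\|_k\le1,\ v|_Z=0\}.$$
For such a $v$, the polynomial from (5) on $J\cap\mathcal A$ is $O(h_J^\nu)$ on $O_J$. By scaling and equivalence of norms on polynomials, it is $O(h_J^\nu)$ on all of $J$. Thus $\sigma_Z\lesssim h_J^\nu$ on $J\cap\mathcal A$, and $\sigma_Z=0$ outside these cubes.

By dominated convergence, $V_t\lesssim\sum_Jh_J^{2s}$ for some finite $t$. Then (9) and (10) prove the claim. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Part (a).** Let $\xi_t=\lambda^{-1}\sum_{l\le t}\epsilon_lk_{a_l}$, or $\xi_t=0$ without noise. Then $f-\mu_t=A_t(f-\xi_t)$. In our notation, the self-normalized bound of Abbasi-Yadkori (2013, Chapter 3) states that $D_t(\xi_t)\le\eta_t$ for all $t$, with probability at least $1-\delta$. On this event,
$$\|f\|_k^2-\|\mu_t\|_k^2\le2\langle f,f-\mu_t\rangle_k\le2D_t(f)^2+2D_t(f)\eta_t\le3D_t(f)^2+\eta_t^2.$$
The seminorm $D_t$ is at most $\|\cdot\|_k$. So Theorem 1(a) gives, for every $R>0$,

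$$\|f\|_k^2-\|\mu_t\|_k^2\le C_1R^2V_t+6\operatorname{dist}(f,\mathcal B_R)^2+\eta_t^2. \tag{11}$$

Now condition on everything that precedes the draws at iteration $t\le T$. By Lemma 2, the condition $N\ge CT^{\nu/s}$ lets us apply Lemma 3 to $A_t$. Thus $\|A_tg\|_k^2\ge c_1\tau^2V_t$ with probability at least $4/5$.

This event and the law of $g$ are invariant under $g\mapsto-g$. So, with probability at least $2/5$, it occurs together with $\langle\mu_t,A_tg\rangle_k\ge0$. In that case,

$$\|\rho\|_k^2\ge\|\mu_t\|_k^2+c_1\tau^2V_t. \tag{12}$$

By Hoeffding's inequality, more than $m/5\ge r$ draws satisfy (12), except with probability $e^{-2m/25}$. Then $B_t^2$ obeys the same lower bound. Take a union bound over $t\le T$ and put $R=\tau\sqrt{c_1/C_1}$ in (11).

**Part (b).** Use the design from Theorem 1(b). By (1) and Markov's inequality, a draw has $\|A_tg\|_k^2\ge D_t(f)^2/2$ with probability at most $2\tau^2V_t/D_t(f)^2\lesssim(\tau/R)^2$. By Markov's inequality again, at least $r+1$ draws do so with probability $\lesssim\frac m{r+1}(\tau/R)^2$. Otherwise, (1) gives
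$$\|f\|_k^2-B_t^2\ge D_t(f)^2/2\gtrsim\operatorname{dist}(f,\mathcal B_R)^2.$$

**Corollary 1.** On the events used in part (a), $\hat B_t\ge\|f\|_k$ for all $t\le T$. Moreover,
$$|f(a)-\mu_t(a)|=|\langle k_a,A_t(f-\xi_t)\rangle_k|\le(\|f\|_k+\eta_t)\sigma_t(a).$$
So all lower confidence bounds $\ell_t$ lie below $f$. The algorithm admits a new point $a'$ only if $\ell_t(a)-\hat B_t\|k_a-k_{a'}\|_k$ reaches the safety threshold for some $a$. By Cauchy–Schwarz, this quantity is at most $f(a')$. ∎

### B.3 Proof of Theorem 3

Here we work in the RKHS of $k$ on $\mathbb R^d$. Let $P_w$ project orthogonally onto the closed span of $\{k_x:x\in Q_w\}$. Then $\Gamma(w)=\|P_w\bar f\|_k^2$.

**Part (a).** The design lies in $Q_{w-w/j}$. So, for large $j$,
$$\|f\|_{Q_w}^2-\|\mu_t\|_k^2\ge\Gamma(w)-\Gamma(w-w/j)\ge\frac{w\,\Gamma'(w)}{2j}.$$
For $j\ge n_0$, every point of $Q_w$ lies in a block of $n_0^d$ grid cells. By (6), $\sigma_t^2\lesssim(w/j)^{2\nu}$ on $Q_w$. Hence the nonnegative variable $\|\rho\|_k^2-\|\mu_t\|_k^2$ has mean $\lesssim\tau^2(w/j)^{2\nu}$. Markov's inequality and a union bound over the draws give
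$$\mathbb P\big[B_t\ge\|f\|_{Q_w}\big]\lesssim\frac{m\tau^2}{\Gamma'(w)}\Big(\frac wj\Big)^{2\nu-1}.$$

**Part (c).** We first show that $\Gamma$ is analytic near any $w_1\in(0,w_0)$. Choose $\chi\in C_c^\infty$ equal to one on $[-\frac12,\frac12]^d$, with $a+w_1\operatorname{supp}\chi\subset\operatorname{int}\mathcal A$. The function $f$ extends holomorphically to a neighborhood of this compact set. So $F_w=\chi\cdot f(a+w\,\cdot)$ is an analytic $H^s$-valued function of $w$ near $w_1$.

A change of variables gives $\|F((\cdot-a)/w)\|_k^2=\langle M_wF,F\rangle_k$, where $M_w$ is the Fourier multiplier with symbol
$$w^d\big(1-\beta(\omega)+\beta(\omega)w^{-2}\big)^s,\qquad \beta(\omega)=\frac{|\omega|^2}{\theta^2+|\omega|^2}\in[0,1].$$
For complex $w$ near $w_1$, the bracket stays in a compact subset of the open right half-plane. Hence $M_w$ is analytic in operator norm, and it is coercive for real $w$.

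Let $\Pi$ project onto the space $\mathcal Z$ of functions vanishing on $[-\frac12,\frac12]^d$. Minimizing over extensions gives
$$\Gamma(w)=\min_{v\in\mathcal Z}\langle M_w(F_w-v),F_w-v\rangle_k=\langle M_wF_w,F_w\rangle_k-\big\langle(\Pi M_w|_{\mathcal Z})^{-1}\Pi M_wF_w,\ \Pi M_wF_w\big\rangle_k,$$
which is analytic in $w$.

Since $\Gamma$ is nondecreasing, it remains to exclude that it is constant. If it were, the nested projections $P_w\bar f$ would all equal one function $F$. The distribution $LF$ would be supported in $\bigcap_wQ_w=\{a\}$, so $F$ would be a finite combination of derivatives of $k_a$. Such a combination is smooth away from $a$, and it decays exponentially together with its derivatives. Near $a$, it equals the smooth function $f$.

Thus $F$ is a Schwartz function, and so is $LF$. Being supported at a point, $LF$ vanishes, and so does $F$. Then $f$ vanishes near $a$, and hence everywhere, which is a contradiction.

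**Part (b).** Fix $\varepsilon>0$ and choose a band-limited $f_0$ with $\|\bar f-f_0\|_k\le\varepsilon$. This function is analytic. By the preceding argument, $w\mapsto\|P_wf_0\|_k^2$ has a Lipschitz constant $C_\varepsilon$ on any given compact subinterval of $(0,w_0)$.

For finitely many disjoint intervals $(w_l,w_l')$ in that subinterval, $P=\sum_l(P_{w_l'}-P_{w_l})$ is an orthogonal projection. Therefore
$$\sum_l\big(\Gamma(w_l')-\Gamma(w_l)\big)=\|P\bar f\|_k^2\le2C_\varepsilon\sum_l(w_l'-w_l)+2\varepsilon^2.$$
This proves absolute continuity. ∎

### B.4 Proof of Theorem 4

**A representation of $f$.** Choose a cube $Q'$ and $\phi\in C_c^\infty$ with $\int\phi=1$ such that $Q\subset Q'+z\subset\mathcal A$ for all $z\in\operatorname{supp}\phi$. In the RKHS on $\mathbb R^d$, let $P^z$ project onto the closed span of $\{k_x:x\in Q'+z\}$. Define
$$U_\phi F=\int\phi(z)P^zF\,dz.$$
The same formula defines a bounded operator on $H^s(\mathbb R^d)$ for any test function in place of $\phi$.

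By stationarity, translating $U_\phi F$ has the same effect as translating both $\phi$ and $F$. Differentiating gives $\partial(U_\phi F)=U_{\partial\phi}F+U_\phi\partial F$ for $F\in H^{s+1}$ and each partial derivative $\partial$. By induction, $U_\phi$ is bounded on $H^{s+n}$ for every $n\in\mathbb N$. By interpolation, it is bounded on $H^{2s}$.

Let $F$ be a minimal $H^{2s}(\mathbb R^d)$ extension of $f|_Q$, and put $u=LU_\phi F$. Each $P^zF$ agrees with $f$ on $Q$, and each $LP^zF$ is supported in $\mathcal A$. Hence
$$f=\int_{\mathcal A}u(x)k_x\,dx\ \text{ on }Q,\qquad \|u\|_{L^2}\lesssim\|f\|_{H^{2s}(Q)}.$$

**The estimator.** Return to $H_k$. Let $P_Q$ and $P_{1:t}$ project onto the closed spans of the kernels centered in $Q$ and at the design points, respectively. Then $A=P_Q-P_{1:t}$ is an orthogonal projection. Put $M=\int_{\mathcal A}\|Ak_x\|_k^2\,dx$. By orthogonality and Cauchy–Schwarz,
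$$\|\rho\|_Q^2=\|\mu_t\|_k^2+\|Ag\|_k^2,\qquad \|f\|_Q^2-\|\mu_t\|_k^2=\Big\|\int_{\mathcal A}u(x)Ak_x\,dx\Big\|_k^2\le\|u\|_{L^2}^2M.$$

For $x\in Q$, we have $\|Ak_x\|_k=\sigma_t(x)$. Lemma 2, rescaled to $Q$, therefore gives $M\gtrsim t^{-2\nu/d}$, so Lemma 3 applies. If $\|f\|_{H^{2s}(Q)}\le c\tau$ with $c$ small enough, each draw satisfies $\|\rho\|_Q\ge\|f\|_Q$ with conditional probability at least $4/5$. Hoeffding's inequality and a union bound over $t$ prove the first claim.

Along a dense sequence in $Q$, we have $A\to0$ strongly. Hence $\|\mu_t\|_k\to\|f\|_Q$ and, by dominated convergence, $M\to0$. Since $0\le B_t^2-\|\mu_t\|_k^2$ and $\mathbb E[B_t^2-\|\mu_t\|_k^2]\le m\tau^2M$, the second claim follows. ∎
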